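\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{ass}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\newcommand{\Accel}{\textnormal{\textsc{Accel}}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Skipping Distant Nodes: Near-Optimal Communication for Decentralized Composite Optimization Under Almost Every Data Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strongly convex composite problems can be solved over a network in $\mathcal{O}(\sqrt{\kappa/(1-\rho)}\log(1/\epsilon))$ communication rounds, where $\kappa$ is the condition number and $1-\rho$ is the spectral gap. This cannot be improved when an adversary decides which node holds which loss. We show that such hard placements are rare. We propose \textsc{Far-Skip}, a proximal method that omits distant nodes from most of its exchanges. For arbitrary losses and almost every placement, it needs $(D+\sqrt{\kappa\gamma})\log(1/\epsilon)$ rounds up to subpolynomial factors, where $D$ is the diameter and $\gamma\le D$ measures volume growth. The coefficient of $\sqrt\kappa$ thus drops from $(1-\rho)^{-1/2}$ to at most about $(1-\rho)^{-1/4}$ on every network. With $n$ nodes, $n\sqrt\kappa$ becomes $n+\sqrt{n\kappa}$ on a ring, and $\sqrt{n\kappa}$ becomes $\sqrt n+\sqrt\kappa$ on a square grid. No similarity between the losses is assumed. A lower bound for zero-respecting methods shows that the new complexity is tight on every graph up to subpolynomial factors.
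\end{abstract}

\section{Introduction}
Let $n\ge2$ agents, joined by a connected undirected graph, seek the solution of
\begin{equation}\label{eq:problem}
x^\star=\arg\min_{x\in\mathbb{R}^d}\Big\{\frac1n\sum_{i=1}^nf_i(x)+r(x)\Big\}.
\end{equation}
Each agent holds one loss $f_i$ and talks only to its neighbors. We work under the assumption of Guo, Wang, Shi and Cao \cite{MGSkip}.
\begin{ass}\label{ass:f}
Each $f_i:\mathbb{R}^d\to\mathbb{R}$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$ and $\kappa:=L/\mu$. The function $r:\mathbb{R}^d\to\mathbb{R}\cup\{\infty\}$ is proper, closed and convex, and its proximal mapping is available.
\end{ass}

Write $T$ for the number of gradient evaluations per node and $C$ for the number of communication rounds needed for accuracy $\epsilon$. The method \textsc{MG-Skip} of \cite{MGSkip} builds on ProxSkip \cite{ProxSkip} and performs a multi-gossip step with probability $p$. By \cite[Theorem 1]{MGSkip}, with stepsize $\alpha\in(0,2/L)$ it converges in mean square at the rate $\max\{(1-\alpha\mu)^2,(1-\alpha L)^2,1-p^2/5\}$. This gives
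\begin{equation}\label{eq:old}
T=\mathcal{O}\Big(\kappa\log\frac1\epsilon\Big),\qquad C=\mathcal{O}\Big(\sqrt{\frac{\kappa}{1-\rho}}\log\frac1\epsilon\Big).
\end{equation}
FlexATC \cite{FlexATC} recently extended \eqref{eq:old} to a family of adapt-then-combine methods. Momentum lowers $\kappa$ to $\sqrt\kappa$ in $T$, for $r=0$ in \cite{Kovalev} and, up to logarithms, for general $r$ in \cite{DAPG,DCatalyst}. The bound on $C$ matches the lower bound of Scaman et al.\ \cite{Scaman}. If the losses have similar Hessians, $\kappa$ can be replaced by a smaller ratio \cite{DCatalyst,Takezawa}, but the factor $(1-\rho)^{-1/2}$ remains.

The instance of \cite{Scaman} puts two kinds of losses at opposite ends of a path, so it relies on a particular arrangement of the data. We call a bijection $\pi$ from the nodes to $\{1,\dots,n\}$ a \emph{placement}: node $u$ holds $f_{\pi(u)}$. Problem \eqref{eq:problem}, its condition numbers and its similarity constants do not depend on $\pi$. The bounds above therefore give the same rate for all $n!$ placements.

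Randomly distributed data are known to help in server-based optimization, where a machine with a large random sample can precondition the whole problem \cite{DANE,Shamir,Lee,SPAG}. The closest such result is that of Lee, Lin, Ma and Yang \cite{Lee}, whose round complexity decreases with the number of samples per machine. It gives no gain with one arbitrary loss per node. For decentralized stochastic gradient methods, \cite{Neglia,Vogels} explain why the spectral gap can be pessimistic. To our knowledge, the following question has not been answered: \emph{how many rounds does \eqref{eq:problem} require on a given graph, for worst-case losses and a typical placement?}

We answer it up to subpolynomial factors; see Table \ref{tab:comp}.
\begin{itemize}
\item We give a method, \textsc{Far-Skip}, that converges linearly for every placement. For any fixed integer $J\ge1$ and all but a fraction $\delta$ of the placements, it achieves
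\[
T=\tilde{\mathcal{O}}(\sqrt\kappa)\log\frac1\epsilon,\qquad
C=\tilde{\mathcal{O}}\big(D+D^{1/J}\sqrt{\kappa\gamma}\big)\log\frac1\epsilon .
\]
Here $D$ is the diameter, $\gamma$ is defined in \eqref{eq:gamma}, and $\tilde{\mathcal{O}}$ hides a $J$-dependent power of $\log(nd\kappa/\delta)$.
\item On every network, this reduces the exponent of $1/(1-\rho)$ that accompanies $\sqrt\kappa$ from $1/2$ to any number above $1/4$. A simple safeguard retains the communication bound \eqref{eq:old} on the exceptional placements.
\item On every graph, we construct losses for which zero-respecting methods need $\Omega((D+\sqrt{\kappa\gamma})\log(1/\epsilon)/\log^2n)$ rounds under almost every placement.
\end{itemize}

Section \ref{sec:alg} develops the method, and Section \ref{sec:main} states the upper and lower bounds. Section \ref{sec:ex} evaluates them on standard topologies, and Section \ref{sec:con} concludes. All proofs are in the appendices.

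\begin{table}[t]
\renewcommand\arraystretch{1.6}
\centering
\caption{Complexities for problem \eqref{eq:problem}, with the factor $\log(1/\epsilon)$ omitted.}\label{tab:comp}
\begin{tabular}{ccccc}
\hline
Result & $T$ & $C$ & $r\ne0$ & Placements\\
\hline
\textsc{MG-Skip} \cite{MGSkip}, FlexATC \cite{FlexATC} & $\mathcal{O}(\kappa)$ & $\mathcal{O}(\sqrt{\kappa/(1-\rho)})$ & yes & all\\
OPAPC \cite{Kovalev} & $\mathcal{O}(\sqrt\kappa)$ & $\mathcal{O}(\sqrt{\kappa/(1-\rho)})$ & no & all\\
DAPG \cite{DAPG}, DCatalyst \cite{DCatalyst} & $\tilde{\mathcal{O}}(\sqrt\kappa)$ & $\tilde{\mathcal{O}}(\sqrt{\kappa/(1-\rho)})$ & yes & all\\
Lower bound, on a path \cite{Scaman} & -- & $\Omega(\sqrt{\kappa/(1-\rho)})$ & -- & the worst one\\
\hline
\textsc{Far-Skip} (Theorem \ref{thm:upper}) & $\tilde{\mathcal{O}}(\sqrt\kappa)$ & $\tilde{\mathcal{O}}(D+D^{1/J}\sqrt{\kappa\gamma})$ & yes & fraction $1-\delta$\\
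Lower bound, on any graph (Theorem \ref{thm:lower}) & -- & $\Omega((D+\sqrt{\kappa\gamma})/\log^2n)$ & -- & fraction $1-n^{-2}$\\
\hline
\end{tabular}
\end{table}

\section{The Proposed Algorithm}\label{sec:alg}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-ones vector, and $\log$ for the natural logarithm. The floor of a vector is taken coordinatewise. Constants in $\mathcal{O}$, $\Omega$ and $\Theta$ are absolute.

\subsection{Network Graph}
In one round, each node may send one vector of $\mathbb{R}^d$ to each neighbor. The graph is known in advance. The nodes share a random seed, just as they share the coin flips in \cite{MGSkip}.
\begin{ass}\label{ass:W}
The graph is connected and undirected. Its mixing matrix $\mathbf W$ is symmetric, vanishes at pairs of distinct nonadjacent nodes, and satisfies $\mathbf W\mathbf 1=\mathbf 1$ and $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^{\sf T}\|<1$.
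\end{ass}
We use $\mathbf W$ only for comparison with \eqref{eq:old}. For a node $u$, let $0=\varrho_1(u)\le\varrho_2(u)\le\dots\le\varrho_n(u)$ be its sorted distances to the $n$ nodes. Define
\begin{equation}\label{eq:gamma}
\gamma:=\min_u\ \max_{1\le p\le n}\frac{\varrho_p(u)^2}{p}.
\end{equation}
A minimizing node is chosen as the \emph{root}. We rank the nodes by their distance from the root, breaking ties in a fixed way. The node of rank $p$ is then within distance $\sqrt{\gamma p}$ of the root.

\begin{prop}\label{prop:graph}
Under Assumption \ref{ass:W}, $\frac12\le\gamma\le D\le\lceil\log(2n)/\sqrt{1-\rho}\rceil$.
\end{prop}
\begin{IEEEproof}See Appendix \ref{ap:props}.\end{IEEEproof}

\subsection{Algorithm Development and Intuition}
The functions $g_i:=f_i-\frac\mu2\|\cdot\|^2$ are convex and $L$-smooth. A \emph{list} $S=(s_1,\dots,s_m)$ is a sequence of nodes, possibly with repetitions. Its \emph{word} is $(\pi(s_1),\dots,\pi(s_m))$, and its \emph{content} is the multiset of letters in that word. For $\lambda\in[\mu,L]$ and $v\in\mathbb{R}^d$, put
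\begin{equation}\label{eq:sub}
g_S:=\frac1m\sum_{t=1}^mg_{\pi(s_t)},\qquad
\Phi_{S,\lambda,v}(x):=g_S(x)+r(x)+\frac\lambda2\|x\|^2-\langle v,x\rangle,
\end{equation}
and let $x_{S,\lambda,v}$ minimize $\Phi_{S,\lambda,v}$. These objects depend on $S$ only through its content. If $S^{\rm all}$ lists all nodes in order of rank, then $x^\star=x_{S^{\rm all},\mu,0}$.

The root obtains $\nabla g_S(x)$ by a \emph{poll}. It sends $x$ down a breadth-first tree, with a counter identifying the list, and receives partial sums back. If $S$ lies within distance $\varrho$ of the root, a poll takes $2\varrho$ rounds and at most one gradient per node. One poll evaluates the proximal gradient map
\[
\cP_{S,\lambda,v}(x):=\mathrm{prox}_{r/(L+\lambda)}\Big(\frac{Lx-\nabla g_S(x)+v}{L+\lambda}\Big).
\]
This map is a contraction with factor $L/(L+\lambda)\le1-\frac1{2\kappa}$ and fixed point $\bar x=x_{S,\lambda,v}$. Hence
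\begin{equation}\label{eq:res}
\frac{1}{2\kappa}\|x-\bar x\|\le\|x-\cP_{S,\lambda,v}(x)\|\le2\|x-\bar x\|.
\end{equation}

The method balances two costs. A subproblem with modulus $\lambda$ can be preconditioned by about $L/\lambda$ random losses, and that many are found within distance $\sqrt{\gamma L/\lambda}$. An accelerated proximal point loop reduces \eqref{eq:problem} to about $\sqrt{\lambda/\mu}$ such subproblems. The product is $\sqrt{\kappa\gamma}$ for every $\lambda$. We therefore alternate the two reductions, raising $\lambda$ and shrinking the list, until $\lambda=L$.

\emph{Sampling near the root.} To draw $K$ sublists of length $m'$ from a list $S$ of length $m$, take independent uniform $\omega_1,\dots,\omega_{Km'}\in\{1,\dots,m\}$. Number the distinct values $1,2,\dots$ in order of first appearance, and let $\iota(\tau)$ be the number given to $\omega_\tau$. Set
\begin{equation}\label{eq:sample}
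S_k:=\big(s_{\iota(k)},s_{\iota(K+k)},\dots,s_{\iota((m'-1)K+k)}\big),\qquad k=1,\dots,K.
\end{equation}
\begin{prop}\label{prop:sample}
The $t$-th entry of $S_k$ is among the first $tK$ entries of $S$. Suppose that the word of $S$ is a uniformly random ordering of a fixed multiset, independent of $\omega$. Then the $Km'$ letters in the words of $S_1,\dots,S_K$ are independent uniform draws from that multiset.
\end{prop}
\begin{IEEEproof}See Appendix \ref{ap:props}.\end{IEEEproof}

\emph{Reusing the same nodes.} The placement is fixed once. After the nearby losses have influenced the iterate, they are no longer a random sample independent of it. We remove their influence by returning the \emph{exact} minimizer of each subproblem, rounded with a random shift:
\[
Q(x):=\eta\lfloor x/\eta+\xi\mathbf 1\rfloor,\qquad \xi\text{ uniform on }[0,1).
\]
By \eqref{eq:res}, the value $Q(\bar x)$ can be certified from a good approximation of $\bar x$. It depends on the content of the list but not on its order, so the same nodes can serve as a random sample again.

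Fix an integer $J\ge1$ and $\delta\in(0,1)$, and set
\begin{equation}\label{eq:par}
K:=\big\lceil10+5\log_2(d\kappa)+\log_2(1/\delta)\big\rceil,\qquad
\lambda_{-1}:=\mu,\qquad \lambda_j:=\max\{\mu,LD^{-2(J-j)/J}\}\quad(0\le j\le J).
\end{equation}
Note that $\lambda_J=L$. Algorithm \ref{alg} states the method, and we call $j$ the \emph{level} of a call. All random draws are independent of each other and of $\pi$. Every step other than a poll is carried out by the root, which is the only node that needs $r$.

\begin{algorithm}[t]
\caption{\textsc{Far-Skip}}\label{alg}
\DontPrintSemicolon
\SetKwProg{Proc}{procedure}{}{}
\KwIn{$x^0\in\mathbb{R}^d$, the number of iterations $N$, and the parameters \eqref{eq:par}}
\lFor{$t=0,\dots,N-1$}{$x^{t+1}\gets\Accel_0(S^{\rm all},0,x^t)$}
broadcast $x^N$\;
\BlankLine
\Proc{$\Accel_j(S,v,x)$}{
$a\gets\lambda_j-\lambda_{j-1}$,\quad $\theta\gets\sqrt{\lambda_{j-1}/\lambda_j}$,\quad $z\gets x$\;
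\For{$k=1,\dots,\lceil K/\theta\rceil$}{
$y\gets(x+\theta z)/(1+\theta)$,\quad $x'\gets\Solve_j(S,v+ay,y)$\;
$z\gets x+(x'-x)/\theta$,\quad $x\gets x'$\;}
\Return $x$\;}
\BlankLine
\Proc{$\Solve_j(S,v,x)$}{
write $\cP$ for $\cP_{S,\lambda_j,v}$\;
\lIf{$j=J$}{\Return $\cP^K(x)$}
$\eta\gets\|x-\cP(x)\|/(16\kappa\sqrt d)$\;
\lIf{$\eta=0$}{\Return $x$}
draw $S_1,\dots,S_K$ of length $\lceil136L/\lambda_j\rceil$ by \eqref{eq:sample}\;
\lFor{$k=1,\dots,K$}{$x\gets\Accel_{j+1}\big(S_k,\ v+\nabla g_{S_k}(x)-\nabla g_S(x),\ x\big)$}
draw $\xi$, which together with $\eta$ defines $Q$\;
\lWhile{$Q$ is not constant on $\{z:\|z-x\|_\infty\le2\kappa\|x-\cP(x)\|\}$}{$x\gets\cP(x)$}
\Return $Q(x)$\;}
\end{algorithm}

\subsection{Relation with Existing Algorithmic Frameworks}
The individual tools are known. \Accel{} is the accelerated proximal point method \cite{Guler,Catalyst}. The gradient correction in \Solve{} is that of SVRG \cite{SVRG} and DANE \cite{DANE}. We analyze it by replace-one stability \cite{Bousquet}, as was done for minibatch proximal steps in \cite{Wang}. Independent samples are simulated from a random permutation in \cite{Lee}, and recursive uniform subsampling appears for matrices in \cite{Cohen}. Rounding after a random shift, in order to reuse randomness, is due to Saks and Zhou \cite{SaksZhou}. Jin et al.\ \cite{Jin} use a related perturbation to reuse samples across optimization subproblems. Our contribution is a recursion that ties these tools to graph distances, together with the resulting characterization by $D$ and $\gamma$.

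\section{Main Results}\label{sec:main}
The analysis rests on three lemmas. The first says that a corrected subproblem on $\mathcal{O}(L/\lambda)$ random losses reduces the error by a constant factor, in any dimension.

\begin{lem}\label{lem:stab}
Let Assumption \ref{ass:f} hold. Fix the content of $S$, a modulus $\lambda\in[\mu,L]$, and $v,x\in\mathbb{R}^d$. Put $\bar x=x_{S,\lambda,v}$ and
\[
\cE(z):=g_S(z)-g_S(\bar x)-\langle\nabla g_S(\bar x),z-\bar x\rangle+\tfrac\lambda2\|z-\bar x\|^2 .
\]
Let the word of $S'$ consist of $m\ge136L/\lambda$ independent uniform draws from the content of $S$, and let $v'=v+\nabla g_{S'}(x)-\nabla g_S(x)$. Then $\E\,\cE(x_{S',\lambda,v'})\le\cE(x)/16$.
\end{lem}
\begin{IEEEproof}See Appendix \ref{ap:stab}.\end{IEEEproof}

The second holds for every placement. It shows that the order of a word affects only the running time of a call.

\begin{lem}\label{lem:acc}
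Let Assumption \ref{ass:f} hold. Each call $\Solve_j(S,v,x)$ or $\Accel_j(S,v,x)$ terminates almost surely, and its output $x^+$ satisfies
\begin{equation}\label{eq:acc}
\|x^+-\bar x\|\le\frac1{8\kappa}\|x-\bar x\|,
\end{equation}
where $\bar x=x_{S,\lambda_j,v}$ for $\Solve_j$ and $\bar x=x_{S,\lambda_{j-1},v}$ for $\Accel_j$. Moreover, $x^+$ is a function of $v$, $x$, the content of $S$, and the shifts $\xi$ drawn at level $j$ during the call.
\end{lem}
\begin{IEEEproof}See Appendix \ref{ap:acc}.\end{IEEEproof}

Call each execution of the body of the while loop a \emph{repair}. Repairs are the only steps whose number is not bounded in advance.

\begin{lem}\label{lem:repair}
Let Assumption \ref{ass:f} hold, and let $\pi$ be uniformly random. For each position of \Solve{} in the recursion tree of Algorithm \ref{alg}, the expected number of repairs in its own while loop is at most $\delta$.
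\end{lem}
\begin{IEEEproof}See Appendix \ref{ap:repair}.\end{IEEEproof}

\subsection{Convergence Analysis}
\begin{thm}\label{thm:upper}
Fix any graph, losses and regularizer satisfying Assumptions \ref{ass:f} and \ref{ass:W}, any $x^0$, and $\epsilon\in(0,\frac12]$. Run Algorithm \ref{alg} with $N=\lceil\log(1/\epsilon)/(2\log(8\kappa))\rceil$.
\begin{enumerate}
\item For every placement, almost surely $\|x^t-x^\star\|\le(8\kappa)^{-t}\|x^0-x^\star\|$ for all $t\le N$. In particular, $\|x^N-x^\star\|^2\le\epsilon\|x^0-x^\star\|^2$.
\item For all but at most $\delta\, n!$ placements, the costs satisfy, in expectation over the draws of the algorithm,
\begin{equation}\label{eq:main}
C=\mathcal{O}\Big(\big(K^2D+K^{3J+2}D^{1/J}\sqrt{\kappa\gamma}\big)\log\frac1\epsilon\Big),\qquad
T=\mathcal{O}\Big(K^{3J+2}\sqrt\kappa\log\frac1\epsilon\Big).
\end{equation}
The same bounds hold on average over all placements.
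\end{enumerate}
\end{thm}
\begin{IEEEproof}See Appendix \ref{ap:upper}.\end{IEEEproof}

The choice $J=\max\{1,\lceil\sqrt{\log D/\log K}\,\rceil\}$ gives
\begin{equation}\label{eq:over}
K^{3J+2}D^{1/J}\le K^5\exp\big(4\sqrt{\log D\,\log K}\big).
\end{equation}
This overhead is $n^{o(1)}$ whenever $K=n^{o(1)}$. For example, $d$, $\kappa$ and $1/\delta$ may all be quasi-polynomial in $n$. We draw three consequences.

\smallskip
\noindent\textbf{$\bullet$ The network exponent attached to $\sqrt\kappa$ is essentially halved.}
For fixed $J$, Proposition \ref{prop:graph} turns \eqref{eq:main} into
\[
C=\tilde{\mathcal{O}}\Big(\frac1{\sqrt{1-\rho}}+\frac{\sqrt\kappa}{(1-\rho)^{1/4+1/(2J)}}\Big)\log\frac1\epsilon .
\]
For $J\ge3$, both terms are smaller than \eqref{eq:old} by a power of $\kappa$ or of $1/(1-\rho)$, apart from logarithms. The gain is larger when $\gamma\ll D$.

\smallskip
\noindent\textbf{$\bullet$ The worst-case communication guarantee can be kept.}
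Run \textsc{Far-Skip} and \textsc{MG-Skip} in alternate rounds, each for its prescribed number of iterations, and return the output of the first to finish. For every placement, this takes at most twice the smaller of the two round counts. The expected squared error is at most the sum of the two guarantees. The combined method thus satisfies the bound on $C$ in \eqref{eq:old} always, and the one in \eqref{eq:main} outside a fraction $\delta$ of the placements.

\smallskip
\noindent\textbf{$\bullet$ The losses may be arbitrarily heterogeneous.}
Suppose the nodes draw their losses independently from any common distribution on the class in Assumption \ref{ass:f}, or more generally that the losses are exchangeable. Given the unordered family, the placement is then uniform, so \eqref{eq:main} holds in expectation. If the topology is an overlay chosen by the user, it is enough to assign machines to its vertices at random. No data are moved.

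\subsection{Lower Bound}
Following \cite{Carmon}, call a method \emph{zero-respecting} if it starts from $0$ and each vector formed at a node is supported on coordinates already seen there. A coordinate is seen once it is nonzero in a received vector, or in a local gradient evaluated at a vector that the node has formed. The method may be randomized and may know the placement. It may evaluate any number of gradients and send any number of vectors per round. For $r=0$ and $x^0=0$, this class contains all methods that form linear combinations of gradients and messages. It also contains \textsc{Far-Skip}, because $Q$ maps zero coordinates to zero.

\begin{thm}\label{thm:lower}
There are absolute constants $c,c'>0$ with the following property. Take any connected graph on $n\ge2$ nodes, any $L\ge2\mu>0$, and any $\epsilon$ with $\log(1/\epsilon)\ge c'\log^2n$. There are quadratic losses satisfying Assumption \ref{ass:f}, with $r=0$ and $d=\mathcal{O}(n^2\sqrt\kappa\log(1/\epsilon))$, such that for at least a fraction $1-n^{-2}$ of the placements, every zero-respecting method needs at least
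\[
c\,\frac{D+\sqrt{\kappa\gamma}}{\log^2n}\,\log\frac1\epsilon
\]
rounds before any node forms a point $x$ with $\|x-x^\star\|^2\le\epsilon\|x^\star\|^2$.
\end{thm}
\begin{IEEEproof}See Appendix \ref{ap:lower}.\end{IEEEproof}

\subsection{Further Discussions}
On every graph, Theorems \ref{thm:upper} and \ref{thm:lower} differ by at most the order of \eqref{eq:over} times $\log^2n$. We do not know whether this gap can be made polylogarithmic, or whether Theorem \ref{thm:lower} extends beyond zero-respecting methods.

\textsc{Far-Skip} uses a rooted tree, whereas \textsc{MG-Skip} uses only products with $\mathbf W$. The tree alone does not explain the gain. Accelerated proximal gradient descent over a tree takes order $D\sqrt\kappa\log(1/\epsilon)$ rounds, which equals \eqref{eq:old} on rings and grids. The lower bound of \cite{Scaman} also covers tree-based methods, so the exceptional placements in Theorem \ref{thm:upper} cannot be removed.

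Some dependence on $d$ is unavoidable as well. The direct sum of all $n!$ relabelings of a worst-case instance contains a badly placed block under every placement.

\section{Results on Standard Topologies}\label{sec:ex}
Our results are asymptotic, the overhead \eqref{eq:over} is large for small networks, and we report no numerical experiments. We compare the bounds analytically instead.

On a ring, $\varrho_p(u)=\lfloor p/2\rfloor$, so $\gamma=\Theta(n)$. On an $a\times b$ grid with $a\ge b$, a ball of radius $1\le\varrho\le D$ has $\Theta(\varrho\min\{\varrho,b\})$ nodes, so $\gamma=\Theta(a/b)$. On a cubic grid it has $\Theta(\varrho^3)$ nodes, so $\gamma=\Theta(1)$. With lazy Metropolis weights, $1-\rho=\Theta(D^{-2})$ in all these cases. Omitting $\log(1/\epsilon)$ and the overhead, we obtain the following round counts.
\begin{center}
\renewcommand\arraystretch{1.4}
\begin{tabular}{ccc}
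\hline
Graph & Bound \eqref{eq:old} & Theorems \ref{thm:upper} and \ref{thm:lower}\\
\hline
Ring & $n\sqrt\kappa$ & $n+\sqrt{n\kappa}$\\
$a\times b$ grid & $a\sqrt\kappa$ & $a+\sqrt{\kappa a/b}$\\
Square grid & $\sqrt{n\kappa}$ & $\sqrt n+\sqrt\kappa$\\
Cubic grid & $n^{1/3}\sqrt\kappa$ & $n^{1/3}+\sqrt\kappa$\\
\hline
\end{tabular}
\end{center}
For $\kappa\ge n$ and $K=n^{o(1)}$, the saving on rings and square grids is a factor $n^{1/2-o(1)}$.

\section{Conclusion}\label{sec:con}
For arbitrary smooth and strongly convex losses, an arbitrary proximable regularizer and almost every placement, $(D+\sqrt{\kappa\gamma})\log(1/\epsilon)$ rounds suffice up to subpolynomial factors. On no graph can zero-respecting methods do substantially better. When balls grow at least quadratically, the costs of ill-conditioning and of crossing the network add instead of multiplying.

\appendices
\section{Proofs of Propositions \ref{prop:graph} and \ref{prop:sample}}\label{ap:props}
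\begin{IEEEproof}[Proof of Proposition \ref{prop:graph}]
The bounds on $\gamma$ follow from $\varrho_2(u)=1$ and $\varrho_p(u)\le\min\{p,D\}$. For $D$ we use the Chebyshev argument of \cite{Chung}. If $\rho=0$, the graph is complete. Otherwise let $k=\lceil\log(2n)/\sqrt{1-\rho}\rceil$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Since $\operatorname{arcosh}(1/\rho)=\operatorname{artanh}\sqrt{1-\rho^2}\ge\sqrt{1-\rho}$,
\[
\Big\|\frac{T_k(\mathbf W/\rho)}{T_k(1/\rho)}-\frac1n\mathbf 1\mathbf 1^{\sf T}\Big\|\le\frac1{T_k(1/\rho)}<2e^{-k\sqrt{1-\rho}}\le\frac1n .
\]
So a polynomial of degree $k$ in $\mathbf W$ has no zero entry, which forces $D\le k$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:sample}]
The first claim follows from $\iota(\tau)\le\tau$. For the second, enumerate the multiset as $b_1,\dots,b_m$. The word of $S$ has the law of $(b_{\sigma(1)},\dots,b_{\sigma(m)})$, where $\sigma$ is a uniform permutation independent of $\omega$. The sequence $(\iota(\tau))_\tau$ lies in the same orbit as $\omega$ under relabelings of $\{1,\dots,m\}$. Given $\omega$, the sequence $(\sigma(\iota(\tau)))_\tau$ is therefore uniform on that orbit. The sequence $\omega$ is also uniform given its orbit. Hence $(\sigma(\iota(\tau)))_\tau$ and $\omega$ have the same law.
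\end{IEEEproof}

\section{Proof of Lemma \ref{lem:stab}}\label{ap:stab}
\begin{IEEEproof}
Let $i_1,\dots,i_m$ be the word of $S'$, and let $i_0$ be one more independent draw. Put
\[
\ell_t(z):=g_{i_t}(z)-\langle\nabla g_{i_t}(x),z\rangle,\qquad
\psi(z):=r(z)+\tfrac\lambda2\|z\|^2+\langle\nabla g_S(x)-v,z\rangle .
\]
Then $\Phi:=\Phi_{S,\lambda,v}=\E\ell_0+\psi$ and $\hat\Phi:=\Phi_{S',\lambda,v'}=\frac1m\sum_{t=1}^m\ell_t+\psi$. Let $\hat z$ minimize $\hat\Phi$, and let $\hat z'$ be the minimizer after $\ell_1$ is replaced by $\ell_0$. All expectations below are finite sums. By exchangeability,
\[
\Delta:=\E[\Phi(\hat z)-\hat\Phi(\hat z)]=\E[\ell_0(\hat z)-\ell_0(\hat z')]=\E[\ell_1(\hat z')-\ell_1(\hat z)].
\]
The optimality of $\bar x$ and the convexity of $r$ give $\cE\le\Phi-\Phi(\bar x)$. Also $\E\hat\Phi(\hat z)\le\E\hat\Phi(\bar x)=\Phi(\bar x)$. Therefore
\begin{equation}\label{eq:s1}
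0\le\E\,\cE(\hat z)\le\Delta .
\end{equation}
Both empirical objectives are $\lambda$-strongly convex. Adding the quadratic growth inequalities at their minimizers gives
\[
\lambda\|\hat z-\hat z'\|^2\le\tfrac1m\big[\ell_1(\hat z')-\ell_1(\hat z)+\ell_0(\hat z)-\ell_0(\hat z')\big],
\]
so $\E\|\hat z-\hat z'\|^2\le2\Delta/(\lambda m)$. By convexity, $\Delta\le\E\langle\nabla\ell_0(\hat z),\hat z-\hat z'\rangle$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:s2}
\Delta\le\frac2{\lambda m}\E\|\nabla\ell_0(\hat z)\|^2=\frac2{\lambda m}\E\|\nabla g_{i_0}(\hat z)-\nabla g_{i_0}(x)\|^2 .
\end{equation}
For every fixed $z$, convexity and $L$-smoothness give $\E\|\nabla g_{i_0}(z)-\nabla g_{i_0}(\bar x)\|^2\le2L\,\cE(z)$. Since $\hat z$ is independent of $i_0$, \eqref{eq:s1} and \eqref{eq:s2} imply
\[
\E\,\cE(\hat z)\le\frac{8L}{\lambda m}\big(\E\,\cE(\hat z)+\cE(x)\big)\le\frac1{17}\big(\E\,\cE(\hat z)+\cE(x)\big).
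\]
Rearranging proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:acc}}\label{ap:acc}
We use the following fact here and in Appendix \ref{ap:repair}. A nonnegative $a$-smooth function $F$ on $\mathbb{R}^d$ satisfies $\|\nabla F\|^2\le2aF$, so $\sqrt F$ is $\sqrt{a/2}$-Lipschitz.

\begin{IEEEproof}
We argue by downward induction, in the order $\Solve_J,\Accel_J,\Solve_{J-1},\dots,\Accel_0$.

\emph{The call $\Solve_J$.} Since $\lambda_J=L$, the map $\cP$ contracts by $\frac12$, and $2^{-K}\le1/(8\kappa)$. The map depends on $S$ only through its content.

\emph{The call $\Solve_j$ with $j<J$.} Let $x$ denote the input. If $\eta=0$, then $x=\bar x$. Otherwise \eqref{eq:res} gives
\begin{equation}\label{eq:eta}
\frac{\|x-\bar x\|}{32\kappa^2\sqrt d}\le\eta\le\frac{\|x-\bar x\|}{8\kappa\sqrt d}.
\end{equation}
By induction, the for loop terminates at some point $w_0$. Put $w_k=\cP^k(w_0)$; this sequence does not depend on $\xi$. By \eqref{eq:res}, the cube tested at $w_k$ contains $\bar x$. It lies in the cube with center $\bar x$ and half-width $(1+4\kappa)\|w_k-\bar x\|\le5\kappa\|w_k-\bar x\|$.

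A coordinate of $Q$ is nonconstant on a fixed interval of length $l$ with probability at most $l/\eta$. So the test at $w_k$ calls for a repair with probability at most $10d\kappa\|w_k-\bar x\|/\eta$. Since $\sum_k\|w_k-\bar x\|\le2\kappa\|w_0-\bar x\|$, \eqref{eq:eta} gives
\begin{equation}\label{eq:rep}
\E_\xi[\text{number of repairs}]\le640\,d^{3/2}\kappa^4\,\frac{\|w_0-\bar x\|}{\|x-\bar x\|}.
\end{equation}
In particular, the loop terminates almost surely. The last cube contains $\bar x$, so the output is exactly $Q(\bar x)$. This depends only on $v$, $x$, $\xi$ and the content of $S$. Finally, $\|Q(\bar x)-\bar x\|\le\eta\sqrt d$, and \eqref{eq:eta} gives \eqref{eq:acc}.

\emph{The call $\Accel_j$.} Termination and the claim about dependence are inherited from $\Solve_j$. If $a=0$, then $\theta=1$ and the procedure repeatedly applies $\Solve_j$ to the same problem, so \eqref{eq:acc} holds.

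Let $a>0$, and consider the normalized Moreau envelope
\[
F(y):=\min_w\big\{\Phi_{S,\lambda_{j-1},v}(w)+\tfrac a2\|w-y\|^2\big\}-\Phi_{S,\lambda_{j-1},v}(\bar x).
\]
It is $a$-smooth and $\sigma$-strongly convex with $\sigma=a\lambda_{j-1}/\lambda_j=a\theta^2$, and its minimum is $F(\bar x)=0$. With $G=\nabla F(y)$, we have $y-G/a=x_{S,\lambda_j,v+ay}$. Define
\[
V(x,z):=F(x)+\tfrac\sigma2\|z-\bar x\|^2 .
\]

First consider an exact step, $\tilde x=y-G/a$ and $\tilde z=x+(\tilde x-x)/\theta$. Put $w=(1-\theta)z+\theta y$. Then $y-(1-\theta)x=\theta w$ and $\tilde z=w-G/(a\theta)$. The descent lemma, convexity at $x$, and strong convexity at $\bar x$ give
\[
F(\tilde x)\le(1-\theta)F(x)+\theta\langle G,w-\bar x\rangle-\tfrac{\theta\sigma}2\|y-\bar x\|^2-\tfrac1{2a}\|G\|^2 .
\]
Expanding the square gives
\[
\tfrac\sigma2\|\tilde z-\bar x\|^2=\tfrac\sigma2\|w-\bar x\|^2-\theta\langle G,w-\bar x\rangle+\tfrac1{2a}\|G\|^2 .
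\]
Add these and use $\|w-\bar x\|^2\le(1-\theta)\|z-\bar x\|^2+\theta\|y-\bar x\|^2$. The result is $V(\tilde x,\tilde z)\le(1-\theta)V(x,z)$.

The actual step is $(\tilde x+e,\tilde z+e/\theta)$. By \eqref{eq:acc} for $\Solve_j$,
\[
\|e\|\le\frac{\|G\|}{8\kappa a}\le\frac{\|y-\bar x\|}{8\kappa}\le\frac1{8\kappa}\sqrt{\frac{2V(x,z)}\sigma}.
\]
The last inequality holds because $y$ lies between $x$ and $z$. The error changes the square root of each term of $V$ by at most $\sqrt{a/2}\,\|e\|$, so it changes $\sqrt V$ by at most $\sqrt a\,\|e\|$. Since $\theta^2\ge1/\kappa$, one step multiplies $\sqrt V$ by at most
\[
1-\frac\theta2+\frac{\sqrt2}{8\kappa\theta}\le1-\frac\theta4 .
\]
At the input $x$ we have $V\le a\|x-\bar x\|^2$. After $\lceil K/\theta\rceil$ steps, $\|x^+-\bar x\|\le\sqrt{2\kappa}\,e^{-K/4}\|x-\bar x\|$. This implies \eqref{eq:acc}, because $K\ge10+5\log_2\kappa$.
\end{IEEEproof}

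\section{Proof of Lemma \ref{lem:repair}}\label{ap:repair}
\begin{IEEEproof}
The \emph{data} of a call with arguments $(S,v,x)$ are $v$, $x$ and the content of $S$. Say that a position in the recursion tree is \emph{fresh} if, given that the call is made and given its data, the word of $S$ is a uniformly random ordering of the content. We first show that every position is fresh.

The first call of $\Accel_0$ is fresh, because $\pi$ is uniform and $x^0$ is fixed. By Lemma \ref{lem:acc}, each $x^t$ is a function of $x^0$ and of shifts that are independent of $\pi$. So every call of $\Accel_0$ is fresh.

Consider a fresh call of $\Accel_j$. By Lemma \ref{lem:acc}, the data of each of its calls of $\Solve_j$ are a function of its own data and of the level-$j$ shifts drawn earlier within it. These shifts are independent of the pair formed by its word and its data. Conditioning on them leaves the word uniform, so each of these calls of $\Solve_j$ is fresh.

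Consider a fresh call of $\Solve_j$ with $j<J$, and condition on its data. The data determine $\eta$, and we may assume $\eta>0$. By Proposition \ref{prop:sample}, the letters in the words of $S_1,\dots,S_K$ are independent uniform draws from the content of $S$. Let $x_0$ be the input, and let $x_k$ be the point after $k$ passes of the for loop. By Lemma \ref{lem:acc}, $x_{k-1}$ is a function of the words of $S_1,\dots,S_{k-1}$ and of independent shifts. Hence
\begin{equation}\label{eq:ind}
\text{given $x_{k-1}$, the letters of the word of $S_k$ are still independent and uniform.}
\end{equation}
Given also the content of $S_k$, its word is a uniform ordering. The data of the $k$-th call of $\Accel_{j+1}$ are determined by $x_{k-1}$ and that content, so this call is fresh. By induction, every position is fresh.

We now bound the repairs of this call of $\Solve_j$, still conditioning on its data. Take $\bar x$ and $\cE$ from Lemma \ref{lem:stab} with $\lambda=\lambda_j$. The function $\cE$ is $2L$-smooth, so $\sqrt\cE$ is $\sqrt L$-Lipschitz. Also $\|z-\bar x\|\le\sqrt{2\cE(z)/\mu}$ for all $z$. Let $\hat z$ be the exact minimizer of the $k$-th corrected subproblem. By \eqref{eq:acc},
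\[
\sqrt{\cE(x_k)}\le\sqrt{\cE(\hat z)}+\frac{\sqrt L}{8\kappa}\|x_{k-1}-\hat z\|
\le\sqrt{\cE(\hat z)}+\frac15\Big(\sqrt{\cE(x_{k-1})}+\sqrt{\cE(\hat z)}\Big).
\]
By \eqref{eq:ind}, Lemma \ref{lem:stab} and Jensen's inequality, $\E[\sqrt{\cE(\hat z)}\mid x_{k-1}]\le\frac14\sqrt{\cE(x_{k-1})}$. Thus $\E\sqrt{\cE(x_k)}\le\frac12\E\sqrt{\cE(x_{k-1})}$, and
\[
\E\|x_K-\bar x\|\le\sqrt{2\kappa}\,2^{-K}\|x_0-\bar x\| .
\]
By \eqref{eq:rep} with $w_0=x_K$, the expected number of repairs is at most $640\sqrt2\,d^{3/2}\kappa^{9/2}2^{-K}\le\delta$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:upper}}\label{ap:upper}
\begin{IEEEproof}
The first part is Lemma \ref{lem:acc} for $\Accel_0$. For the second, we count the calls at each level and bound their radii.

A call of $\Accel_j$ makes at most $2K\sqrt{\lambda_j/\lambda_{j-1}}$ calls of $\Solve_j$. Each of these makes at most $K$ calls of $\Accel_{j+1}$. So the whole run has at most
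\[
N_j:=2NK(2K^2)^j\sqrt{\lambda_j/\mu}
\]
positions of $\Solve_j$.

By Proposition \ref{prop:sample} and induction, the $t$-th entry of a level-$j$ list has rank at most $tK^j$. For $j\ge1$, such a list has length at most $137L/\lambda_{j-1}$. By \eqref{eq:gamma}, a level-$j$ list and its sublists lie within distance $R_j$ of the root, where
\[
R_0:=D,\qquad R_j:=12\sqrt{\gamma K^jL/\lambda_{j-1}}\quad(j\ge1).
\]
We have $D\sqrt{\lambda_0/\mu}\le D+\sqrt\kappa$, and $\lambda_j/\lambda_{j-1}\le D^{2/J}$ for $j\ge1$. Using $2K^{5/2}\le K^3$ and $\gamma\ge\frac12$, we obtain
\begin{align*}
B&:=\sum_{j=0}^JN_jR_j\le2NK\Big(D+\sqrt\kappa+12D^{1/J}\sqrt{\kappa\gamma}\sum_{j=1}^JK^{3j}\Big)
=\mathcal{O}\Big(N\big(KD+K^{3J+1}D^{1/J}\sqrt{\kappa\gamma}\big)\Big),\\
B'&:=\sum_{j=0}^JN_j=\mathcal{O}\big(NK^{3J+1}\sqrt\kappa\big).
\end{align*}

Apart from its recursive calls, a call of \Solve{} makes at most $2K+2\le3K$ polls, plus one for each repair. \Accel{} makes none of its own. Let $X'$ be the total number of repairs, and let $X$ be the same count with level-$j$ repairs weighted by $R_j$. Including the final broadcast, the run uses at most $6KB+2X+D$ rounds and at most $3KB'+X'$ gradients per node.

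For uniform $\pi$, Lemma \ref{lem:repair} gives $\E X\le\delta B$ and $\E X'\le\delta B'$. Since $N=\mathcal{O}(\log(1/\epsilon))$, this proves \eqref{eq:main} on average. By Markov's inequality, each of the events $\E[X\mid\pi]>2B$ and $\E[X'\mid\pi]>2B'$ has probability at most $\delta/2$. All other placements satisfy \eqref{eq:main}.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{ap:lower}
As in \cite{Scaman,Lee}, we split a chain quadratic among the losses. Different nodes may have small balls at different radii, so our main chain interleaves links of all scales.

\begin{IEEEproof}
\emph{Step 1: weighted chains.} Take weights $a_1,\dots,a_M>0$ and nonempty sets $A_1,\dots,A_M\subseteq\{1,\dots,n\}$. Put $a_0=0$, $w_k=a_k+a_{k+1}$ for $0\le k<M$, and $w_M=2\sum_ka_k$. Then $\sum_{k=0}^Mw_k\le2w_M$. For $x=(x_0,\dots,x_M)$, write $z_k=x_k/\sqrt{w_k}$ and define
\[
f_i(x)=\frac{L-\mu}4\sum_{k:\,i\in A_k}a_k(z_k-z_{k-1})^2+\frac\mu2\|x\|^2-z_0 .
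\]
Since $\sum_ka_k(z_k-z_{k-1})^2\le2\|x\|^2$, Assumption \ref{ass:f} holds. The average loss is
\[
\frac12\sum_{k=1}^Mc_k(z_k-z_{k-1})^2+\frac\mu2\sum_{k=0}^Mw_kz_k^2-z_0,\qquad
c_k:=\frac{(L-\mu)a_k|A_k|}{2n}\ge\frac{La_k|A_k|}{4n}.
\]
From now on, let $z$ correspond to the minimizer $x^\star$. Summing the stationarity equations gives $c_k(z_{k-1}-z_k)=\mu\sum_{l\ge k}w_lz_l$ for $k\ge1$, and $\mu\sum_lw_lz_l=1$. By backward induction, every $z_k$ is a positive multiple of $z_M$. It follows that $z_0\ge\dots\ge z_M>0$.

Divide the stationarity equation for $z_k$ by $z_k$ and sum over $k$. This gives
\[
\sum_{k=1}^Mc_k\frac{(z_{k-1}-z_k)^2}{z_{k-1}z_k}=\mu\sum_{k=0}^Mw_k-\frac1{z_0}\le4\mu\sum_ka_k .
\]
Put $\phi_k=\log(z_{k-1}/z_k)$. The last inequality and $\|x^\star\|^2\le2w_Mz_0^2$ yield
\begin{equation}\label{eq:chain}
\sum_kc_k\sinh^2\frac{\phi_k}2\le\mu\sum_ka_k,\qquad
(x_M^\star)^2\ge\frac12\exp\Big(-2\sum_k\phi_k\Big)\|x^\star\|^2 .
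\end{equation}

Say that node $u$ \emph{holds link} $k$ if $\pi(u)\in A_k$. At a point supported on $\{0,\dots,k-1\}$, a local gradient is supported on $\{0,\dots,k\}$. It involves coordinate $k$ only if the node holds link $k$. Vectors travel one edge per round. By induction over the operations of the method, coordinate $M$ can be seen within $t$ rounds only if there are nodes $u_1,\dots,u_M$ such that
\begin{equation}\label{eq:path}
u_k\text{ holds link }k\text{ for all }k,\qquad\sum_{k=2}^M\dist(u_{k-1},u_k)\le t .
\end{equation}

\emph{Step 2: the case $D>\sqrt{\kappa\gamma}$ or $\gamma\le32D^2/n$.} Let $\beta=2\operatorname{arsinh}(2\sqrt{n/\kappa})$ and $M=\lfloor\log(1/\epsilon)/(4\beta)\rfloor$. Then $\beta=\mathcal{O}(\min\{\sqrt{n/\kappa},\log n\})$ and $\beta=\Omega(1/\sqrt\kappa)$. For large $c'$, we have $M-1\ge\log(1/\epsilon)/(8\beta)$.

For each pair $i<i'$, form a chain with all $a_k=1$, with $A_k=\{i\}$ for odd $k$, and with $A_k=\{i'\}$ for even $k$. Take the direct sum of these chains on disjoint blocks of coordinates. The dimension is as claimed, and all blocks have the same minimizer.

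In each block, \eqref{eq:chain} gives $\frac1M\sum_k\sinh^2(\phi_k/2)\le4n/\kappa$. By Jensen's inequality, $\sum_k\phi_k\le M\beta$. There are fewer than $n^2/2$ blocks. So the last coordinate of each block of $x^\star$ has square at least $n^{-2}\sqrt\epsilon\,\|x^\star\|^2$, which exceeds $\epsilon\|x^\star\|^2$ for large $c'$. An accurate point must be nonzero in all these coordinates.

Under any placement, some block belongs to two nodes at distance $D$. For that block, \eqref{eq:path} gives
\[
t\ge(M-1)D=\Omega\Big(\Big(D\sqrt{\frac\kappa n}+\frac D{\log n}\Big)\log\frac1\epsilon\Big).
\]
Under either condition of this step, the right side is $\Omega((D+\sqrt{\kappa\gamma})\log(1/\epsilon)/\log n)$.

\emph{Step 3: the instance when $D\le\sqrt{\kappa\gamma}$ and $\gamma>32D^2/n$.} Let
\[
H=\lceil2\log_2n\rceil,\qquad M=\big\lfloor\sqrt\kappa\log(1/\epsilon)/(24H)\big\rfloor .
\]
The \emph{type} of link $k$ is the largest $s\le\lfloor\log_4n\rfloor$ such that $2^s$ divides $k$. There are at most $H$ types and at most $M/2^s$ links of type $s$. Any $2^{s+1}H$ consecutive links include $H$ successive links of type $s$. If $k$ is the $l$-th link of type $s$, set
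\[
a_k=2^s,\qquad A_k=\{i:\ i\equiv l\pmod{4^s}\}.
\]
Since $4^s\le n$, we have $\frac12n4^{-s}\le|A_k|\le2n4^{-s}$, and so $c_k\ge2^{-s}L/8$. Hence $\sum_ka_k\le MH$ and $\sum_k1/c_k\le8MH/L$. By \eqref{eq:chain} and the Cauchy--Schwarz inequality,
\[
\sum_k\phi_k\le\Big(4\mu\sum_ka_k\Big)^{1/2}\Big(\sum_k\frac1{c_k}\Big)^{1/2}\le\frac{6MH}{\sqrt\kappa}\le\frac14\log\frac1\epsilon .
\]
Thus $(x^\star_M)^2\ge\frac12\sqrt\epsilon\,\|x^\star\|^2>\epsilon\|x^\star\|^2$, and any accurate method must satisfy \eqref{eq:path}.

\emph{Step 4: most placements leave links out of every chosen ball.} For each node $u$, \eqref{eq:gamma} provides $p=p(u)$ with $\varrho_p(u)^2\ge\gamma p$. Then $p\le D^2/\gamma<n/32$. Let $B(u)$ be the set of nodes at distance less than $\varrho_p(u)$ from $u$, so that $|B(u)|<p$. Let $s=s(u)$ be the least integer with $4^s\ge8p$. Then $4^s<32p<n$, so $s$ is a type, and
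\begin{equation}\label{eq:rad}
\sqrt\gamma\,2^{s(u)}/6\le\varrho_{p(u)}(u)\le D .
\end{equation}

Call a placement \emph{good} if, for every $u$, any $H$ successive links of type $s(u)$ include one that no node of $B(u)$ holds. Fix $u$ and $H$ such links. If $H\ge4^s$, their sets $A_k$ include all $4^s$ residue classes, and $B(u)$ is too small to meet them all.

Otherwise the $H$ sets are disjoint. Under a uniform placement, $H$ given distinct losses all lie in $B(u)$ with probability at most $(|B(u)|/n)^H$. Summing over the choices of one loss from each set, the probability that all $H$ links are held in $B(u)$ is at most
\[
\big(2\cdot4^{-s}|B(u)|\big)^H\le4^{-H}\le n^{-4}.
\]
For each $u$ there are at most $4^s\le n$ different sequences of sets. So a fraction at least $1-n^{-2}$ of the placements is good.

\emph{Step 5: counting rounds.} Fix a good placement and nodes $u_1,\dots,u_M$ as in \eqref{eq:path}. Start at $k=1$. While $k+2^{s(u_k)+1}H\le M$, there is an index $k'\in(k,\,k+2^{s(u_k)+1}H]$ with $u_{k'}\notin B(u_k)$. By \eqref{eq:rad},
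\[
\dist(u_k,u_{k'})\ge\frac{\sqrt\gamma\,(k'-k)}{12H}.
\]
Replace $k$ by $k'$ and repeat. When the process stops, \eqref{eq:rad} gives $\sqrt\gamma(M-k)/(12H)\le D$. By the triangle inequality and $D\le\sqrt{\kappa\gamma}$,
\[
t\ge\frac{\sqrt\gamma\,(M-1)}{12H}-D\ge\sqrt{\kappa\gamma}\Big(\frac{\log(1/\epsilon)}{288H^2}-2\Big).
\]
For large $c'$, this is $\Omega((D+\sqrt{\kappa\gamma})\log(1/\epsilon)/\log^2n)$.
\end{IEEEproof}

\begin{thebibliography}{99}
\bibitem{MGSkip} L. Guo, L. Wang, X. Shi, and J. Cao, ``A proximal gradient method with probabilistic multi-gossip communications for decentralized composite optimization,'' arXiv:2312.11861.
\bibitem{ProxSkip} K. Mishchenko, G. Malinovsky, S. Stich, and P. Richt\'arik, ``ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!'' in \emph{Proc. ICML}, 2022.
\bibitem{FlexATC} L. Guo, X. Shi, W. Xu, and J. Cao, ``Local adapt-then-combine algorithms for distributed nonsmooth optimization: Achieving provable communication acceleration,'' \emph{Automatica}, vol. 188, 112965, 2026.
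\bibitem{Kovalev} D. Kovalev, A. Salim, and P. Richt\'arik, ``Optimal and practical algorithms for smooth and strongly convex decentralized optimization,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{DAPG} H. Ye, Z. Zhou, L. Luo, and T. Zhang, ``Decentralized accelerated proximal gradient descent,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{DCatalyst} T. Cao, X. Chen, and G. Scutari, ``DCatalyst: A unified accelerated framework for decentralized optimization,'' arXiv:2501.18114.
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for smooth and strongly convex distributed optimization in networks,'' in \emph{Proc. ICML}, 2017.
\bibitem{Takezawa} Y. Takezawa, X. Jiang, A. Rodomanov, and S. U. Stich, ``Exploiting similarity for computation and communication-efficient decentralized optimization,'' arXiv:2506.05791.
\bibitem{DANE} O. Shamir, N. Srebro, and T. Zhang, ``Communication-efficient distributed optimization using an approximate Newton-type method,'' in \emph{Proc. ICML}, 2014.
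\bibitem{Shamir} O. Shamir, ``Without-replacement sampling for stochastic gradient methods,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{Lee} J. D. Lee, Q. Lin, T. Ma, and T. Yang, ``Distributed stochastic variance reduced gradient methods by sampling extra data with replacement,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2017.
\bibitem{SPAG} H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, and L. Massouli\'e, ``Statistically preconditioned accelerated gradient method for distributed optimization,'' in \emph{Proc. ICML}, 2020.
\bibitem{Neglia} G. Neglia, C. Xu, D. Towsley, and G. Calbi, ``Decentralized gradient methods: Does topology matter?'' in \emph{Proc. AISTATS}, 2020.
\bibitem{Vogels} T. Vogels, H. Hendrikx, and M. Jaggi, ``Beyond spectral gap: The role of the topology in decentralized learning,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{Guler} O. G\"uler, ``New proximal point algorithms for convex minimization,'' \emph{SIAM J. Optim.}, vol. 2, 1992.
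\bibitem{Catalyst} H. Lin, J. Mairal, and Z. Harchaoui, ``A universal catalyst for first-order optimization,'' in \emph{Proc. NeurIPS}, 2015.
\bibitem{SVRG} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{Proc. NeurIPS}, 2013.
\bibitem{Bousquet} O. Bousquet and A. Elisseeff, ``Stability and generalization,'' \emph{J. Mach. Learn. Res.}, vol. 2, 2002.
\bibitem{Wang} J. Wang, W. Wang, and N. Srebro, ``Memory and communication efficient distributed stochastic optimization with minibatch-prox,'' in \emph{Proc. COLT}, 2017.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.
\bibitem{SaksZhou} M. Saks and S. Zhou, ``$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$,'' \emph{J. Comput. Syst. Sci.}, vol. 58, 1999.
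\bibitem{Jin} Y. Jin, I. Karmarkar, A. Sidford, and J. Wang, ``Reusing samples in variance reduction,'' arXiv preprint, 2025.
\bibitem{Carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol. 184, 2020.
\bibitem{Chung} F. R. K. Chung, V. Faber, and T. A. Manteuffel, ``An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian,'' \emph{SIAM J. Discrete Math.}, vol. 7, 1994.
\end{thebibliography}
\end{document}
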